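# A short proof of the little-$o$ rate for the Krasnosel'skiĭ–Mann iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the Krasnosel'skiĭ–Mann (KM) iteration, with parameters $\alpha_k\in[0,1]$, for a nonexpansive self-mapping of a convex subset of a real Hilbert space. Matsushita proved that, if a fixed point exists and $\sigma_k=\sum_{j=0}^k\alpha_j(1-\alpha_j)$ tends to infinity, then the residual is $o(1/\sqrt{\sigma_k})$. We give a self-contained proof in three displayed lines. It streamlines classical ideas and uses no infinite series and no auxiliary lemma on sequences: the finite sum behind the known big-$O$ bound is started at an iterate whose distance to a fixed point is nearly minimal.

*2020 Mathematics subject classification:* primary 47H09; secondary 47H05, 47H10, 47J25.

*Keywords and phrases:* Krasnosel'skiĭ–Mann iteration, nonexpansive mapping, little-$o$ rate, proximal point algorithm, Douglas–Rachford method.

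## 1. Introduction

Let $C$ be a nonempty convex subset of a real Hilbert space $H$ and let $T:C\to C$ be nonexpansive. We are concerned with the problem

$$\text{find } u\in C \text{ with } T(u)=u, \tag{1.1}$$

which is assumed to have a solution. From a starting point $x_0\in C$, the Krasnosel'skiĭ–Mann (KM) iteration [8, 10] computes

$$x_{k+1}=(1-\alpha_k)x_k+\alpha_kT(x_k),\qquad k=0,1,2,\ldots, \tag{1.2}$$

where $\{\alpha_k\}\subset[0,1]$. Its progress is measured by the residual $\|(I-T)(x_k)\|$, and the natural time scale is

$$\sigma_k:=\sum_{j=0}^k\alpha_j(1-\alpha_j). \tag{1.3}$$

Suppose that $\sigma_k\to\infty$. Cominetti, Soto and Vaisman [3, Proposition 11] give an elementary proof, which they attribute to Vaisman, that the residual is $O(1/\sqrt{\sigma_k})$. Davis and Yin [4, Theorem 1] obtained a little-$o$ estimate, which gives $o(1/\sqrt{k+1})$ when $\alpha_k(1-\alpha_k)$ is bounded away from zero. Matsushita [11, Theorem 3.1] proved the rate $o(1/\sqrt{\sigma_k})$ in general.

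Matsushita's proof has three stages. It quotes two one-step estimates from [1], deduces that a weighted series of squared residuals converges, and applies a lemma of Dong [5, Lemma 3.2]. That lemma is a weighted form of Olivier's theorem [12] on decreasing summable sequences. Recently, Combettes and Madariaga [2, Theorem 3.6] treated a stochastic version of (1.2), with $C=H$ and parameters in $(0,1)$. They also pass through a convergent series. They then use the Robbins–Siegmund theorem to show that the rescaled residual has a limit, and a divergence theorem of Abel to show that the limit is zero.

Our aim is to prove Matsushita's theorem at full strength without the series and without these auxiliary results. Vaisman's argument bounds a finite sum by $\|x_0-u\|^2-\|x_{k+1}-u\|^2$, where $u$ is a fixed point, and discards the second term. We keep that term and replace $x_0$ by an iterate whose distance to $u$ is nearly minimal. The difference is then small, and the theorem follows at once.

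The gain is one of economy, and we do not claim a new mechanism. The two one-step estimates are those of [1, Theorem 5.14] and [3]. Freezing the lower end of a sum is the device in the textbook proof of Olivier's theorem by the Cauchy criterion (see [7]), applied here directly to the distances. We know Dong's lemma only as it is quoted in [11], and its original proof may use the same device.

Section 2 fixes notation and Section 3 contains the proof. Sections 4 and 5 recover the rates in [11] for the proximal point algorithm and the Douglas–Rachford method.

## 2. Preliminaries

We write $\mathbb N=\{0,1,2,\ldots\}$ and denote the identity mapping by $I$. A mapping $T:C\to C$ is *nonexpansive* if $\|T(x)-T(y)\|\le\|x-y\|$ for all $x,y\in C$, and $\operatorname{Fix}(T)$ is its set of fixed points. The notation $s_k=o(1/t_k)$ means that $s_kt_k\to0$.

For $a,b\in H$ and $\alpha\in[0,1]$, we have the familiar identity

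$$\|(1-\alpha)a+\alpha b\|^2+\alpha(1-\alpha)\|a-b\|^2=(1-\alpha)\|a\|^2+\alpha\|b\|^2. \tag{2.1}$$

To check it, expand the left-hand side: the terms $\pm2\alpha(1-\alpha)\langle a,b\rangle$ cancel.

The following facts are needed only in Sections 4 and 5. If $A:H\to2^H$ is maximal monotone, then its resolvent $J_A:=(I+A)^{-1}$ is single-valued and defined on all of $H$, and $R_A:=2J_A-I$ is nonexpansive [1, Chapter 23]. Directly from these definitions,

$$w\in A(z)\quad\Longrightarrow\quad R_A(z+w)=z-w. \tag{2.2}$$

## 3. Krasnosel'skiĭ–Mann iteration

The next statement is [11, Theorem 3.1], except that $C$ need not be closed.

**Theorem 3.1.** *Let $C$ be a nonempty convex subset of $H$ and let $T:C\to C$ be nonexpansive with $\operatorname{Fix}(T)\neq\emptyset$. Let $x_0\in C$ and $\{\alpha_k\}\subset[0,1]$, and define $x_k$ and $\sigma_k$ by (1.2) and (1.3). If $\sigma_k\to\infty$, then*

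$$\lim_{k\to\infty}\sqrt{\sigma_k}\,\|(I-T)(x_k)\|=0.$$

**Proof.** Fix $u\in\operatorname{Fix}(T)$ and put $r_j:=\|x_j-T(x_j)\|$ and $d_j:=\|x_j-u\|^2$. Since $T$ is nonexpansive and $x_{j+1}$ lies on the segment from $x_j$ to $T(x_j)$,

$$r_{j+1}\le\|x_{j+1}-T(x_j)\|+\|T(x_j)-T(x_{j+1})\|\le\|x_{j+1}-T(x_j)\|+\|x_j-x_{j+1}\|=r_j. \tag{3.1}$$

By (2.1) with $a=x_j-u$ and $b=T(x_j)-u$,

$$d_{j+1}+\alpha_j(1-\alpha_j)r_j^2=(1-\alpha_j)d_j+\alpha_j\|T(x_j)-T(u)\|^2\le d_j. \tag{3.2}$$

Given $\varepsilon>0$, choose $m$ with $d_m<\inf_jd_j+\varepsilon$. Every sufficiently large $k$ satisfies $k>m$ and $\sigma_k\ge2\sigma_m$. For such $k$, (3.1) and (3.2) give

$$\tfrac12\sigma_kr_k^2\le(\sigma_k-\sigma_m)r_k^2\le\sum_{j=m}^k\alpha_j(1-\alpha_j)r_j^2\le d_m-d_{k+1}<\varepsilon. \tag{3.3}$$

Hence $\sigma_kr_k^2\to0$. $\square$

**Remark 3.2.**

(a) The big-$O$ proof in [3] already consists of (3.1), (3.2) and the sum in (3.3) taken from $j=0$. The only additional step is the choice of $m$. In particular, we do not first prove that $r_k\to0$, or that $\sigma_kr_k^2$ is bounded or convergent.

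(b) We never divide by a parameter or a residual. Thus $\alpha_j\in\{0,1\}$ and $r_j=0$ need no separate treatment, whereas the lemma quoted in [11] is stated for positive sequences. Completeness of $H$ is not used.

(c) Davis and Yin [4, Lemma 3] also estimate a block of the sum, but they cut it at $\lceil k/2\rceil$. This gives $(\sigma_k-\sigma_{\lceil k/2\rceil})r_k^2\to0$. For $\alpha_k=1/(k+2)$, the factor in parentheses tends to $\log2$, so their estimate yields only $r_k\to0$. Keeping $m$ fixed as $k$ grows avoids this loss.

(d) The orbit-dependent choice of $m$ cannot be replaced by an estimate $\sigma_kr_k^2\le\eta_kd_0$ with $\eta_k\to0$ independent of $T$. Identify $\mathbb R^2$ with $\mathbb C$ and take the rotation $T(z)=\omega z$, where $|\omega|=1$, with $x_0=1$ and $u=0$. Put $s:=|1-\omega|^2\in[0,4]$. By (2.1),

$$r_k^2=s\prod_{j<k}\bigl(1-\alpha_j(1-\alpha_j)s\bigr)\ge s(1-s\sigma_k).$$

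For any given $k$ with $\sigma_k\ge1/8$, choosing $\omega$ so that $s=1/(2\sigma_k)$ gives $\sigma_kr_k^2\ge1/4$.

## 4. Proximal point algorithm

For a maximal monotone mapping $A:H\to2^H$, the relaxed proximal point algorithm [6, 13] seeks a zero of $A$ by iterating

$$x_{k+1}=(1-\beta_k)x_k+\beta_kJ_A(x_k),\qquad k=0,1,2,\ldots, \tag{4.1}$$

where $x_0\in H$ and $\{\beta_k\}\subset[0,2]$. As in [11, Theorem 4.2], its rate is a special case of Theorem 3.1.

**Theorem 4.1.** *Let $A$ be maximal monotone with $A^{-1}(0)\neq\emptyset$, and let $\{x_k\}$ be given by (4.1). If $\sigma_k:=\frac14\sum_{j=0}^k\beta_j(2-\beta_j)\to\infty$, then*

$$\|(I-R_A)(x_k)\|=2\|(I-J_A)(x_k)\|=o(1/\sqrt{\sigma_k}).$$

**Proof.** Since $I-R_A=2(I-J_A)$, the iteration (4.1) is (1.2) with $T=R_A$ and $\alpha_k=\beta_k/2$. By (2.2) with $w=0$, every zero of $A$ is fixed by $R_A$. Now apply Theorem 3.1. $\square$

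## 5. Douglas–Rachford method

For maximal monotone mappings $A,B:H\to2^H$, the relaxed Douglas–Rachford method [6, 9] addresses the inclusion $0\in(A+B)(z)$ by iterating

$$x_{k+1}=x_k+\gamma_k\bigl(J_BR_A(x_k)-J_A(x_k)\bigr),\qquad k=0,1,2,\ldots, \tag{5.1}$$

where $x_0\in H$ and $\{\gamma_k\}\subset[0,2]$. The same reduction gives [11, Theorem 5.3].

**Theorem 5.1.** *Let $A$ and $B$ be maximal monotone with $(A+B)^{-1}(0)\neq\emptyset$, and let $\{x_k\}$ be given by (5.1). If $\sigma_k:=\frac14\sum_{j=0}^k\gamma_j(2-\gamma_j)\to\infty$, then*

$$\|(I-R_BR_A)(x_k)\|=2\|J_A(x_k)-J_BR_A(x_k)\|=o(1/\sqrt{\sigma_k}).$$

**Proof.** The mapping $T:=R_BR_A$ is nonexpansive and satisfies $I-T=2(J_A-J_BR_A)$. Hence (5.1) is (1.2) with $\alpha_k=\gamma_k/2$. Choose $z$ and $w$ with $w\in A(z)$ and $-w\in B(z)$. Two applications of (2.2) give $T(z+w)=R_B(z-w)=z+w$. Thus $\operatorname{Fix}(T)\neq\emptyset$, and Theorem 3.1 applies. $\square$
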